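\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gr}{\mathrm{Greedy}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Interdependent SOS Valuations on Matroids:\\ Beating the Factor of 4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study truthful welfare maximization when values are interdependent, monotone and \emph{submodular over signals} (SOS). Eden, Feldman, Fiat, Goldner and Karlin (2019) gave a $4$-approximation for all single-parameter downward-closed settings. For general signal spaces, better factors have been known only for a single item, where Feldman (2026) showed that $3$ is optimal among universally truthful mechanisms.

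We improve the factor of $4$ for every matroid constraint and general signal spaces. We obtain:
$(i)$ a universally ex-post IC-IR $25/7$-approximation for matroids, with public valuation functions;
$(ii)$ a $17/6$-approximation for matroids and a $(9/2-\sqrt3\approx 2.768)$-approximation for a single item, by mechanisms that are ex-post IC-IR in expectation and that remain so when the \emph{valuation functions are private}; and
$(iii)$ a proof that, with private valuation functions, no constant factor is possible for general downward-closed constraints.
The factors in $(ii)$ are below what any universally truthful mechanism can achieve. They also resolve the open problem of a constant factor for private SOS valuations on matroids. We do not improve the factor of $4$ for arbitrary downward-closed constraints with public valuations.
\end{abstract}

\section{Introduction}

What a bidder is willing to pay often depends on what her competitors know. A firm that bids for a drilling site would revise its estimate if it could read the surveys ordered by the other firms. The interdependent values model of Milgrom and Weber~\cite{MW82} describes such situations with two ingredients:
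\begin{itemize}
\item Agent $i$ holds a private \emph{signal} $s_i$.
\item Her value for being served is $v_i(\bs)$, where $\bs=(s_1,\ldots,s_n)$ lists everyone's signals.
\end{itemize}
The classical model takes the functions $v_i$ to be \emph{public}. In a more demanding variant, due to Eden, Goldner and Zheng~\cite{EGZ22}, they are \emph{private}, and each agent reports her function along with her signal.

\subsection{Maximizing Social Welfare}

A truthful mechanism cannot make an agent less likely to win because she reports a higher signal. This conflicts with efficiency whenever her signal helps a rival more than it helps her. Without assumptions on the valuations, no mechanism improves on the trivial factor of $n$, even for one item~\cite{EFFG18}.

Eden, Feldman, Fiat, Goldner and Karlin~\cite{EFFGK19} showed that diminishing returns across signals, the SOS property, is enough for a constant factor. Their \texttt{Random Sampling Vickrey} mechanism (\texttt{RS-V}) listens to a random half of the agents and serves only agents of the other half. It is universally truthful and gives a $4$-approximation under every downward-closed constraint \cite[Theorem~4.1]{EFFGK19}. They also proved a lower bound of $2$, which applies to truthfulness in expectation, and they left the gap open. For \texttt{RS-V} itself, the factor of $4$ cannot be improved.

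\begin{example}\label{ex:tight}
One item is sold to two agents with $v_1=\epsilon(1+s_1)$ and $v_2=s_1+\epsilon s_2$. At $\bs=(1,0)$ and for small $\epsilon$, almost all the welfare lies with agent~2. \texttt{RS-V} serves her only when agent~1 is sampled and agent~2 is not, which has probability $1/4$.
\end{example}

\subsection{Research Problems}

For a single item the factor has since been lowered to $3.315$~\cite{LSZ22} and then to $3$~\cite{Fel26}. The latter is optimal among universally truthful mechanisms. We consider three questions that these results leave open.
\begin{enumerate}
\item Can the factor of $4$ be improved for general matroid constraints, without restricting the signal spaces?
\item Can truthfulness in expectation beat the factor of $3$, even for one item?
\item For which constraints does a constant factor survive when the valuation functions are private? The case of matroids was posed by Eden, Feldman, Mauras and Mohan~\cite{EFMM24}.
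\end{enumerate}

\subsection{Our Results and Techniques}

Throughout, valuations are nonnegative and weakly increasing in each signal. Our mechanisms use no prior, and their guarantees hold at every signal profile. The first result keeps the solution concept of~\cite{EFFGK19}.

\medskip
\noindent{\bf Theorem~\ref{thm:universal}} (See Section~\ref{sec:universal}): For public SOS valuations and any matroid, there is a universally ex-post IC-IR mechanism with approximation factor $25/7\approx3.571$.
\medskip

Truthfulness in expectation permits a much better factor, and it lets us drop the assumption that the designer knows the valuation functions.

\medskip
\noindent{\bf Theorems~\ref{thm:matroid} and~\ref{thm:single}} (See Section~\ref{sec:expectation}): For SOS valuations, public or private, and any matroid, there is a mechanism that is ex-post IC-IR in expectation and has approximation factor $17/6\approx2.833$. For a single item the factor is $9/2-\sqrt3\approx2.768$.
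\medskip

Together with the lower bound of~\cite{Fel26}, this shows that the two notions of truthfulness have different optimal factors under SOS.

Theorem~\ref{thm:matroid} extends to $d$-self-bounding valuations, a class that contains the $d$-SOS valuations. On matroids it gives the factor $d+\frac43d^{1/3}+\frac12$. The bound of~\cite{EFFGK19} for $d$-SOS is $2(d+1)$. For $d$-self-bounding valuations and integer $d$, no factor below $d+1$ is possible \cite[Proposition~2.4]{EFGMM23}, so our leading term is optimal for that class.

For private valuations, some restriction on the constraint is unavoidable.

\medskip
\noindent{\bf Theorem~\ref{thm:impossible}} (See Section~\ref{sec:impossible}): For private SOS valuations, no constant factor can be guaranteed for all downward-closed constraints, even with ex-post IC in expectation.
\medskip

Table~\ref{tab:results} compares these results with the earlier bounds known to us.

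\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Setting & Truthfulness & Previous & This paper & Lower bound\\ \hline
Matroid, public & universal & $4$ \cite{EFFGK19} & $25/7$ & $3$ \cite{Fel26}\\
Matroid, public & in expectation & $4$ \cite{EFFGK19} & $17/6$ & $2$ \cite{EFFGK19}\\
Single item, public & in expectation & $3$ \cite{Fel26} & $9/2-\sqrt3$ & $2$ \cite{EFFGK19}\\
Single item, private & in expectation & $5$ \cite{EFMM24} & $9/2-\sqrt3$ & $2$ \cite{EFFGK19}\\
Matroid, private & in expectation & open \cite{EFMM24} & $17/6$ & $2$ \cite{EFFGK19}\\
Downward closed, private & in expectation & open & no constant & (this paper)\\ \hline
\end{tabular}
\caption{Approximation factors for monotone SOS valuations with general signal spaces. The upper bound of~\cite{Fel26} is stated for finite signal spaces.}
\label{tab:results}
\end{table}

\subsubsection{Intuition for results}

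In Example~\ref{ex:tight}, the value of the efficient agent comes from the signal of one rival. Our first key lemma (Lemma~\ref{lem:sampling}) shows that on a matroid this is the only way for \texttt{RS-V} to be tight. When an optimal agent loses the comparison with her rivals, her replacement is also available in the outcome where she is sampled, so we can take credit for it twice. We complement \texttt{RS-V} with a mechanism that listens only to each agent's \emph{best informant}, the rival whose signal alone is worth the most to her. A random order ensures that no agent is served together with her best informant.

In expectation we can do without sampling. We divide the service fractionally by a proportional-fairness program. The share of agent $i$ is computed from \emph{shadow values}, the values her rivals would have if her signal were zero. This is truthful, and it only increases her share. The difficulty is that the $n$ shares come from $n$ different programs and need not fit together. Our second key lemma (Lemma~\ref{lem:shadow}) bounds the total excess on each set by the rank of that set. To gain from her shadow, an agent must depress the average value on an entire cut of an auxiliary matroid, and SOS limits how often this can happen.

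\subsubsection{Additional remarks}

Each of our allocation rules is determined by $O(n^2)$ value queries. Our upper bounds do not match the lower bounds of $3$ and $2$. They also do not cover arbitrary downward-closed constraints or the combinatorial auctions of~\cite{EFFGK19}, where we leave the factor of $4$ as it stands.

\subsection{More on Related Work}

For binary signals, Amer and Talgam-Cohen~\cite{AT21} obtain the optimal factor of $2$, also on matroids. Lu, Sun and Zhou~\cite{LSZ22} treat a single item by mixing random sampling with a second mechanism, a plan that Section~\ref{sec:universal} follows. The mechanism of Feldman~\cite{Fel26} ranks signals by what each is worth on its own, and lets an agent win only after a designated rival has appeared in a random order. Our second mechanism in Section~\ref{sec:universal} has both features, but it designates a separate informant for each agent. Loiseau, Mauras and Xu~\cite{LMX26} study the complexity of finding the best truthful rule for a given instance.

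Shadow values come from the literature on private valuations~\cite{EGZ22,EFGMM23,EFMM24}. The closest work is~\cite{EFMM24}. It runs one fractional ``eating'' process per agent to obtain the factor $5$ for a single item, and it suggests eating as a route to matroids. It also runs the greedy algorithm on shadow values to handle matroids when each value is sensitive to at most $d$ signals. We use both ideas. What we add is a different fractional rule, a nonlinear conversion of shares into probabilities, and a feasibility proof that works on every matroid.

Our fractional rule is a variant of the Eisenberg--Gale program~\cite{EG59}, and its decomposition by price levels is standard for polymatroids~\cite{Fuj80}. Lemma~\ref{lem:cuts} is a matroid form of an inequality familiar from cut sparsification~\cite{BK96}.

\section{Model and Definitions}

\subsection{Single Parameter Settings}

There are $n\ge2$ agents. Agent $i$ has a signal $s_i$ from a set $S_i\subseteq\R_+$ that contains $0$. Her valuation $v_i:\prod_jS_j\to\R_+$ is weakly increasing in each coordinate. For $A\subseteq[n]$, the profile $\bs^A$ keeps the signals in $A$ and sets the others to $0$. We write $\bs^{-i}$ for $\bs^{[n]\setminus\{i\}}$.

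The set of served agents must belong to a downward-closed family $\cI$. Let $\OPT(\bs)=\max_{I\in\cI}\sum_{i\in I}v_i(\bs)$. A mechanism is an \emph{$\alpha$-approximation} if, under truthful reports, its expected welfare is always at least $\OPT(\bs)/\alpha$.

\begin{definition}[Truthfulness]
An agent reports her signal and, if valuations are private, a valuation from the class under consideration. Her utility is her true value if she is served, minus her payment. A mechanism is \emph{ex-post IC-IR in expectation} if, whenever the others report truthfully, a truthful report maximizes her expected utility and makes it nonnegative. It is \emph{universally ex-post IC-IR} if it is a distribution over deterministic mechanisms with this property.
\end{definition}

We use two standard sufficient conditions.

\begin{proposition}[\cite{RT16}]\label{prop:monotone}
Let the valuations be public. Suppose that a deterministic rule is \emph{monotone}: a served agent remains served when she raises her signal. Then there are payments that make it ex-post IC-IR.
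\end{proposition}

Indeed, charge a served agent the infimum of her values over the signals with which she would be served. Her value is at least this price at a winning signal, and at most this price at a losing one.

\begin{proposition}[\cite{EGZ22}]\label{prop:private}
Suppose that the probability $x_i$ of serving $i$ depends on her report only through her reported value $t$ at the reported signal profile, and is weakly increasing in $t$. Then the expected payments $t\,x_i(t)-\int_0^tx_i(u)\,du$ make the mechanism ex-post IC-IR in expectation, for public or private valuations.
\end{proposition}

\subsection{Submodularity over signals (SOS)}

\begin{definition}[\cite{EFFGK19,EFGMM23}]
Let $d\ge1$. A valuation $v$ is \emph{$d$-SOS} if, for all $j$, all $s_j\le s_j'$ and all $\bs_{-j}\le\bs'_{-j}$,
\[
v(s_j',\bs'_{-j})-v(s_j,\bs'_{-j})\le d\,\bigl(v(s_j',\bs_{-j})-v(s_j,\bs_{-j})\bigr).
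\]
It is \emph{SOS} if it is $1$-SOS. It is \emph{$d$-self-bounding} if $\sum_i\bigl(v(\bs)-v(\bs^{-i})\bigr)\le d\,v(\bs)$ for all $\bs$.
\end{definition}

Every $d$-SOS valuation is $d$-self-bounding. To see this, sum the inequalities $v(\bs)-v(\bs^{-i})\le d\,(v(\bs^{[i]})-v(\bs^{[i-1]}))$ over $i$.

\begin{definition}[Best informant]
The \emph{score} of agent $i$ is $\sigma_i(\bs)=\max_{j\ne i}v_i(\bs^{\{j\}})$. Her \emph{best informant} $f(i)$ is the smallest $j\ne i$ that attains this maximum.
\end{definition}

Neither $\sigma_i$ nor $f(i)$ depends on $s_i$. Moreover, $\sigma_i(\bs)\le v_i(\bs)$.

\subsection{Useful facts about matroids}

Until Section~\ref{sec:impossible}, $\cI$ consists of the independent sets of a matroid $M$ with rank function $r$. For a vector $y$ write $y(S)=\sum_{j\in S}y_j$. By Edmonds' theorem~\cite{Edm71}, the polytope
\[
P=\{y\in\R_+^n:\ y(S)\le r(S)\text{ for all }S\subseteq[n]\}
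\]
is exactly the set of marginal vectors of distributions over $\cI$.

Given weights $w\ge0$ and $B\subseteq[n]$, list $B$ by decreasing weight, breaking ties by index. Let $\Gr(w,B)$ consist of the agents of $B$ that are not spanned by their predecessors. It is a maximum-weight independent subset of $B$. For every $\tau$, its members of weight at least $\tau$ span all the agents of $B$ of weight at least $\tau$. A member stays in $\Gr(w,B)$ when her weight rises or when other weights fall.

A \emph{cut} of a matroid is a nonempty set whose complement is a flat.

\begin{lemma}\label{lem:cuts}
Let $\mathcal U$ be a family of cuts of a matroid $N$ on a ground set $E$, and let $\rho_j>0$ for $j\in E$. Put $c_j=\min\{\rho(U):j\in U\in\mathcal U\}$, with $\min\emptyset=\infty$. Then $\sum_{j\in E}\rho_j/c_j\le r_N(E)$.
\end{lemma}
\begin{proof}
Scan $\mathcal U$ by increasing $\rho(U)$. The elements first covered by $U$ have $c_j=\rho(U)$, so together they contribute at most $1$ to the sum. The uncovered elements always form a flat, being an intersection of flats. Whenever a cut covers a new element, this flat shrinks and its rank drops. This happens at most $r_N(E)$ times.
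\end{proof}

\section{The Key Lemmas}

\subsection{Random sampling and the best informant}

On a matroid, \texttt{RS-V} takes the following form. It draws a uniformly random $A\subseteq[n]$ and puts $B=[n]\setminus A$. It sets $w_j=v_j(\bs^{A\cup\{j\}})$ for $j\in B$, and serves $W=\Gr(w,B)$.

\begin{lemma}\label{lem:sampling}
For SOS valuations and every $I\in\cI$, the expected welfare of \texttt{RS-V} is at least
\[
\sum_{i\in I}\frac{7v_i(\bs)-3\sigma_i(\bs)}{16}.
\]
\end{lemma}
\begin{proof}
Write $v_i$ and $\sigma_i$ for $v_i(\bs)$ and $\sigma_i(\bs)$.

\emph{Step 1: credit for replacements.} For $i\in I$, let $p_i$ be the largest $\tau\ge0$ such that $i$ is spanned by $\{j\in B\setminus\{i\}:w_j\ge\tau\}$. Set $p_i=0$ if there is no such $\tau$.

Fix $\tau>0$ and let $W_\tau=\{j\in W:w_j\ge\tau\}$. The disjoint sets $\{i\in I\setminus W:p_i\ge\tau\}$ and $W_\tau\cap I$ lie in $\spn(W_\tau)$, and their union is independent. Hence the first of them has at most $|W_\tau\setminus I|$ elements. Integrating over $\tau$ gives
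\[
\sum_{i\in I\setminus W}p_i\le\sum_{j\in W\setminus I}w_j\le\sum_{j\in W\setminus I}v_j .
\]
The welfare is therefore at least $\sum_{i\in I}X_i$, where $X_i=v_i$ if $i\in W$ and $X_i=p_i$ otherwise.

\emph{Step 2: pairing two outcomes.} Fix $i\in I$ and $A'=A\setminus\{i\}$. Compare the two equally likely outcomes $i\in B$ and $i\in A$. The set $B\setminus\{i\}$ is the same in both, and its weights are weakly larger in the second. So $p_i$ is weakly larger in the second.

If $i$ is served in the first outcome, the average of $X_i$ is at least $v_i/2$. If she is not, then she is spanned by her predecessors, and $X_i=p_i\ge v_i(\bs^{A'\cup\{i\}})$ in both outcomes. Thus
\begin{equation}\label{eq:min}
\E[X_i]\ \ge\ \E_{A'}\Bigl[\min\bigl\{v_i/2,\ v_i(\bs^{A'\cup\{i\}})\bigr\}\Bigr].
\end{equation}

\emph{Step 3: fluctuations.} Start from $\bs^{\{i\}}$ and restore the other signals in index order. Let $a_j$ be the increase in $v_i(\cdot)$ when $s_j$ is restored. Then $v_i(\bs^{\{i\}})+\sum_{j\ne i}a_j=v_i$. By SOS, $0\le a_j\le\sigma_i$, and
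\[
v_i(\bs^{A'\cup\{i\}})\ \ge\ v_i(\bs^{\{i\}})+\sum_{j\in A'}a_j\ \ge\ \frac{v_i+Y}{2},
\qquad Y=\sum_{j\ne i}\varepsilon_ja_j .
\]
Here $\varepsilon_j=1$ if $j\in A'$ and $\varepsilon_j=-1$ otherwise. Since $Y$ is symmetric, \eqref{eq:min} gives $\E[X_i]\ge v_i/2-\E|Y|/4$.

The quantity $\E|Y|-\frac14\sum_ja_j$ is convex in $(a_j)$, so its maximum on $[0,\sigma_i]^{n-1}$ is attained at a vertex. At a vertex with $\ell$ nonzero coordinates it equals $\sigma_i(e_\ell-\ell/4)$, where $e_\ell$ is the expected absolute value of a sum of $\ell$ independent uniform signs. We have
\[
e_0=0,\quad e_1=e_2=1,\quad e_3=e_4=\tfrac32,\quad e_5=e_6=\tfrac{15}8,\quad e_7=e_8=\tfrac{35}{16},
\]
and $e_\ell\le\sqrt\ell\le(\ell+3)/4$ for $\ell\ge9$. So $e_\ell-\ell/4\le3/4$ for all $\ell$. It follows that $\E|Y|\le(v_i+3\sigma_i)/4$, and hence $\E[X_i]\ge(7v_i-3\sigma_i)/16$.
\end{proof}

\subsection{Proportional shares and shadow values}\label{sec:shares}

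Fix $b>0$. For $w\in\R^n_+$, let $y(w)$ maximize
\[
\sum_jw_j\ln(1+by_j)
\]
over those $y\in P$ with $y_j=0$ whenever $w_j=0$. The maximizer is unique by strict concavity. We call $y_j$ the \emph{share} of $j$, and define
\[
\rho_j=1+by_j,\qquad \pi_j=w_j/\rho_j .
\]
We refer to $\pi_j$ as the \emph{price} of $j$. Primed letters denote the same quantities for a vector $w'$. A set $S$ is \emph{tight} for $y$ if $y(S)=r(S)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The vector $y(w)$ maximizes $\sum_j\pi_jx_j$ over $x\in P$. For every $\tau>0$, the sets $\{j:\pi_j\ge\tau\}$ and $\{j:\pi_j>\tau\}$ are tight for it.
\item[(b)] If $w'_i\ge w_i$ and $w'_j\le w_j$ for all $j\ne i$, then $y_i(w')\ge y_i(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is the first-order optimality condition. For $x\in P$,
\[
\sum_j\pi_jx_j=\int_0^\infty x(\{j:\pi_j\ge\tau\})\,d\tau\le\int_0^\infty r(\{j:\pi_j\ge\tau\})\,d\tau ,
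\]
and the greedy solution attains equality. Hence so does $y(w)$. Each set in the statement appears in the integrand on an interval of positive length, so it is tight.

(b) Suppose $y_i'<y_i$. Then $\pi_i'>\pi_i>0$. Let $H=\{j:\pi'_j\ge\pi'_i\}$ and $L=\{j:\pi_j>\pi_i\}$, so that $i\in H\setminus L$. By (a) and submodularity,
\[
y'(H\setminus L)\ge r(H)-r(H\cap L)\ge r(H\cup L)-r(L)\ge y(H\setminus L).
\]
On the other hand, every $j\ne i$ in $H\setminus L$ has $\pi_j'>\pi_j$ and $w_j'\le w_j$, so $y_j'<y_j$. Together with $y_i'<y_i$, this is a contradiction.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $w,w^1,\ldots,w^n\in\R_+^n$ satisfy $w^i\le w$ and $w^i_i=w_i$ for all $i$, and $\sum_i(w_j-w^i_j)\le d\,w_j$ for all $j$. Let $E=\{j:w_j>0\}$ and
\[
\theta_i=1-\frac{1+b\,y_i(w)}{1+b\,y_i(w^i)} .
\]
Then $\theta_i\ge0$ for all $i$, and $\sum_i\theta_i\le d\cdot r(E)$.
\end{lemma}
\begin{proof}
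Nonnegativity follows from Lemma~\ref{lem:basic}(b). Let $y,\rho,\pi$ belong to $w$. For $j\in E$ put $\delta_{ij}=1-w^i_j/w_j$, so that $\delta_{ij}\ge0$ and $\sum_i\delta_{ij}\le d$.

\emph{An auxiliary matroid.} Let $\emptyset=H_0\subset H_1\subset\cdots\subset H_q=E$ be the distinct sets of the form $\{j:\pi_j\ge\tau\}$ with $\tau>0$. All of them are tight for $y$. Let $N$ be the direct sum of the minors $(M|H_t)/H_{t-1}$. Its rank function is
\[
r_N(X)=\sum_{t=1}^q\Bigl(r\bigl((X\cap H_t)\cup H_{t-1}\bigr)-r(H_{t-1})\Bigr).
\]
The $t$-th term is at least $y(X\cap H_t\setminus H_{t-1})$, by feasibility and tightness. It is at most $r(X\cap H_t)-r(X\cap H_{t-1})$, by submodularity. Therefore
\begin{equation}\label{eq:N}
y(X)\le r_N(X)\le r(X)\quad\text{for all }X\subseteq E,
\end{equation}
with equality throughout when $X$ is one of the $H_t$.

\emph{A cut for each agent who gains.} Fix $i$ with $\theta_i>0$, and let primes refer to $w'=w^i$. Then $y_i'>0$, $i\in E$, and $\pi_i'=(1-\theta_i)\pi_i>0$. Define
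\[
H=\{j:\pi_j\ge\pi_i\},\qquad L=\{j:\pi'_j>\pi'_i\},\qquad U_i=H\setminus\spn_N(H\cap L).
\]
Since $L$ is tight for $y'$ and $H$ is one of the $H_t$, submodularity and \eqref{eq:N} give
\begin{equation}\label{eq:chain}
y'(H\setminus L)\le r(H\cup L)-r(L)\le r(H)-r(H\cap L)\le r_N(H)-r_N(H\cap L)\le y(U_i).
\end{equation}
The last step uses $y(H)=r_N(H)$ and $y(H\setminus U_i)\le r_N(H\setminus U_i)=r_N(H\cap L)$.

The left side of \eqref{eq:chain} is positive, because $i\in H\setminus L$. So $U_i$ is nonempty. The set $H\setminus U_i$ is a flat of $N|H$, and $N|H$ is a direct summand of $N$. Hence $E\setminus U_i$ is a flat of $N$, and $U_i$ is a cut of $N$.

Since $U_i\subseteq H\setminus L$, inequality \eqref{eq:chain} also gives $y'(U_i)\le y(U_i)$, that is, $\rho'(U_i)\le\rho(U_i)$. Every $j\in U_i$ satisfies $\pi_j'\le\pi_i'=(1-\theta_i)\pi_i\le(1-\theta_i)\pi_j$. By the definition of prices, this reads
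\[
(1-\delta_{ij})\rho_j\le(1-\theta_i)\rho_j' .
\]
Summing over $U_i$ and using $\rho'(U_i)\le\rho(U_i)$, we obtain
\begin{equation}\label{eq:avg}
\theta_i\le\frac{1}{\rho(U_i)}\sum_{j\in U_i}\rho_j\delta_{ij}.
\end{equation}

\emph{Summing over the agents.} Let $c_j$ be as in Lemma~\ref{lem:cuts} for the family of all the cuts $U_i$. By \eqref{eq:avg},
\[
\sum_i\theta_i\le\sum_{j\in E}\frac{\rho_j}{c_j}\sum_i\delta_{ij}\le d\cdot r_N(E)=d\cdot r(E).\qedhere
\]
\end{proof}

\section{Universally Truthful Mechanisms}\label{sec:universal}

The bound of Lemma~\ref{lem:sampling} weakens as the scores $\sigma_i$ grow. The following mechanism recovers a third of the scores.

\medskip
\noindent\texttt{Best Informant (BI):}
\begin{itemize}
\item Elicit the signals $\bs$, and draw a uniformly random order of the agents.
\item Call $i$ \emph{cleared} if $f(i)$ precedes both $i$ and $f(f(i))$ in this order.
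\item Call $i$ a \emph{candidate} if $i\in\Gr(\sigma(\bs^{-i}),[n])$.
\item Serve all cleared candidates.
\end{itemize}

\begin{lemma}\label{lem:bi}
For public valuations and any matroid, \texttt{BI} is feasible and universally ex-post IC-IR. For every $I\in\cI$, its expected welfare is at least $\frac13\sum_{i\in I}\sigma_i(\bs)$.
\end{lemma}
\begin{proof}
\emph{Incentives.} Fix the order and raise $s_i$. This changes neither $f(i)$ nor whether $i$ is a candidate. The informant $f(f(i))$ either stays the same or becomes $i$. In both cases a cleared agent $i$ remains cleared. So the rule is monotone, and Proposition~\ref{prop:monotone} applies.

\emph{Feasibility.} If $i$ is cleared, then $f(i)$ precedes her own best informant, so $f(i)$ is not cleared. Suppose that the served agents contain a circuit $C$. Let $e$ be the last member of $C$ in the greedy listing by $\sigma(\bs)$. All members of $C$ are cleared, so $e$ is not the best informant of any of them. Hence $\sigma_j(\bs^{-e})=\sigma_j(\bs)$ for all $j\in C$. So $e$ is also the last member of $C$ in the listing by $\sigma(\bs^{-e})$. She is then spanned by her predecessors and is not a candidate, a contradiction.

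\emph{Welfare.} We have $\sigma(\bs^{-i})\le\sigma(\bs)$, with equality in coordinate $i$. So every member of $\Gr(\sigma(\bs),[n])$ is a candidate. An agent $i$ is cleared with probability $1/2$ if $f(f(i))=i$, and with probability $1/3$ otherwise. Her value is at least $\sigma_i(\bs)$. The claim follows because the greedy set has maximum total score.
\end{proof}

\begin{theorem}\label{thm:universal}
Let the valuations be public and SOS, and let $\cI$ be a matroid. Run \texttt{RS-V} with probability $16/25$ and \texttt{BI} with probability $9/25$. This mechanism is universally ex-post IC-IR and is a $25/7$-approximation to the optimal welfare.
\end{theorem}
\begin{proof}
For a fixed sample, \texttt{RS-V} is monotone, because the signal of an agent in $B$ affects only her own weight. So both components are universally ex-post IC-IR. Apply Lemmas~\ref{lem:sampling} and~\ref{lem:bi} to an optimal set $I$. The expected welfare is at least
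\[
\sum_{i\in I}\left(\frac{16}{25}\cdot\frac{7v_i(\bs)-3\sigma_i(\bs)}{16}+\frac9{25}\cdot\frac{\sigma_i(\bs)}{3}\right)=\frac7{25}\,\OPT(\bs).\qedhere
\]
\end{proof}

\section{Truthfulness in Expectation and Private Valuations}\label{sec:expectation}

Fix a parameter $k>1$. We use the shares of Section~\ref{sec:shares} with $b=k^2-1$, and put
\[
m=\frac{k+1}2,\qquad \gamma=\frac{k^2}{k^2-1},\qquad
\varphi(z)=\frac{mz+(1+bz-m)^+}{1+bz}\quad\text{for }z\in[0,1].
\]
The function $\varphi$ is the sum of the weakly increasing functions $mz/(1+bz)$ and $(1-m/(1+bz))^+$, and $\varphi(0)=0$. The mechanism has one more parameter, a normalizing constant $Z$.

\medskip
\noindent\texttt{Shadow Shares (SS):}
\begin{itemize}
\item Elicit the signals and, if they are private, the valuations.
\item For each $i$, form the vector $w^i$ with $w^i_i=v_i(\bs)$ and $w^i_j=v_j(\bs^{-i})$ for $j\ne i$.
\item Set $x_i=\varphi\bigl(y_i(w^i)\bigr)/Z$.
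\item Serve a random independent set with marginals $x$, and charge the payments of Proposition~\ref{prop:private}.
\end{itemize}

The last step requires $x\in P$. We first treat incentives and welfare, and then choose $Z$ so that this holds.

\begin{lemma}\label{lem:welfare}
If $x\in P$ for all reports, then \texttt{SS} is ex-post IC-IR in expectation and is a $Z$-approximation.
\end{lemma}
\begin{proof}
The report of $i$ affects only coordinate $i$ of $w^i$. By Lemma~\ref{lem:basic}(b), $x_i$ is weakly increasing in that coordinate. So Proposition~\ref{prop:private} applies.

Let $w$ be the vector of true values, with shares $y$ and prices $\pi$, and let $I$ be an optimal set. Lemma~\ref{lem:basic}(b) gives $y_j(w^j)\ge y_j$. Lemma~\ref{lem:basic}(a) gives $\sum_j\pi_jy_j\ge\sum_{j\in I}\pi_j$. Since $w_j=\pi_j\rho_j$,
\begin{align*}
Z\sum_jw_jx_j\ \ge\ \sum_jw_j\varphi(y_j)&=m\sum_j\pi_jy_j+\sum_j\pi_j(\rho_j-m)^+\\
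&\ge m\sum_{j\in I}\pi_j+\sum_{j\in I}\pi_j(\rho_j-m)=\OPT(\bs).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:gain}
Let $0\le y\le z\le1$ and $\theta=1-(1+by)/(1+bz)$. Then $\varphi(z)\le my+\gamma\theta$.
\end{lemma}
\begin{proof}
For fixed $z$ the right side is affine in $y$, so it suffices to check $y=z$ and $y=0$. Write $\rho=1+bz$.

For $y=z$ we need $\varphi(z)\le mz$. This is clear if $\rho\le m$. Otherwise it is equivalent to $\rho-m\le m(\rho-1)^2/b$. Since $b/m=2(k-1)$ and $b=k^2-1$, the latter rearranges to $(\rho-k)^2\ge0$.

For $y=0$ we have $\gamma\theta=k^2z/\rho$, so we need $mz+(1+bz-m)^+\le k^2z$. The left side is convex in $z$, and equality holds at $z=0$ and at $z=1$.
\end{proof}

\begin{theorem}\label{thm:matroid}
Let $d\ge1$, let the valuations be $d$-self-bounding (public or private), and let $\cI$ be a matroid. With $k=2d^{1/3}$ and $Z=d+\frac43d^{1/3}+\frac12$, mechanism \texttt{SS} is feasible, is ex-post IC-IR in expectation, and is a $Z$-approximation to the optimal welfare. In particular, for SOS valuations it is a $17/6$-approximation.
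\end{theorem}
\begin{proof}
By Lemma~\ref{lem:welfare}, it remains to show $x(S)\le r(S)$ for every $S\subseteq[n]$. Fix $S$. Let $\bar w$ and $\bar w^i$ be obtained from the value vector $(v_j(\bs))_j$ and from $w^i$ by setting all coordinates outside $S$ to zero. These vectors satisfy the hypotheses of Lemma~\ref{lem:shadow}, because the valuations are monotone and $d$-self-bounding. Let $\theta_i$ be as in that lemma.

For $i\in S$, Lemma~\ref{lem:basic}(b) gives $y_i(w^i)\le y_i(\bar w^i)$ and $y_i(\bar w)\le y_i(\bar w^i)$. By Lemmas~\ref{lem:gain} and~\ref{lem:shadow},
\[
Z\cdot x(S)\le\sum_{i\in S}\varphi\bigl(y_i(\bar w^i)\bigr)\le m\sum_{i\in S}y_i(\bar w)+\gamma\sum_{i\in S}\theta_i\le(m+\gamma d)\,r(S).
\]
Finally, $k^2-1\ge3d^{2/3}$, so
\[
m+\gamma d=d^{1/3}+\frac12+d+\frac{d}{k^2-1}\le Z.\qedhere
\]
\end{proof}

For one item there is a single constraint, and at most one agent can have a very large gain. This allows a smaller normalization.

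\begin{theorem}\label{thm:single}
Let a single item be sold to agents with $1$-self-bounding valuations (in particular, SOS valuations), public or private. With $k=2$ and $Z=9/2-\sqrt3$, mechanism \texttt{SS} is feasible, is ex-post IC-IR in expectation, and is a $Z$-approximation to the optimal welfare.
\end{theorem}
\begin{proof}
Here $b=3$ and $m=3/2$. Let $w$ be the value vector and fix $i$. Write $y=y_i(w)$, $z=y_i(w^i)$, $\rho_0=1+3y$ and $\rho=1+3z$. Then $1\le\rho_0\le\rho\le4$, so $\theta_i=1-\rho_0/\rho$ lies in $[0,3/4]$. We claim that
\begin{equation}\label{eq:Gamma}
\varphi(z)-\tfrac32y\le\Gamma(\theta_i),\qquad\text{where }\Gamma(\theta)=2-2\sqrt{1-\theta}.
\end{equation}
Note that $\frac32y=(\rho_0-1)/2$ and $\varphi(z)=\max\{\frac12(1-1/\rho),\ \frac32-2/\rho\}$. For the first term of the maximum,
\[
1-\frac1\rho=1-\frac{1-\theta_i}{\rho_0}\le\theta_i+1-\frac1{\rho_0}\le\theta_i+\rho_0-1 .
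\]
So this term exceeds $\frac32y$ by at most $\theta_i/2\le\Gamma(\theta_i)$. For the second term, the AM--GM inequality gives
\[
\frac32-\frac2\rho-\frac{\rho_0-1}2=2-\frac2\rho-\frac{(1-\theta_i)\rho}2\le\Gamma(\theta_i).
\]
This proves \eqref{eq:Gamma}.

By Lemma~\ref{lem:shadow}, $\sum_i\theta_i\le1$. The function $\Gamma$ is convex and increasing, and $\Gamma(0)=0$. So the maximum of $\sum_i\Gamma(\theta_i)$ over $\{\theta\in[0,3/4]^n:\sum_i\theta_i\le1\}$ is attained at a vertex, and it equals $\Gamma(3/4)+\Gamma(1/4)=3-\sqrt3$. Summing \eqref{eq:Gamma} over the agents gives
\[
Z\sum_ix_i\le\frac32+3-\sqrt3=Z .
\]
Lemma~\ref{lem:welfare} completes the proof.
\end{proof}

\section{Private Valuations Beyond Matroids}\label{sec:impossible}

With public valuations, \texttt{RS-V} gives a constant factor under every downward-closed constraint. We show that no mechanism does so with private valuations.

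\begin{theorem}\label{thm:impossible}
For every constant $C$ there is a downward-closed setting with private SOS valuations in which no mechanism that is ex-post IC in expectation is a $C$-approximation. This holds even if each valuation depends on at most one signal.
\end{theorem}
\begin{proof}
Fix an integer $L>\max\{6C,1\}$ and put $T=L(L+1)$. The agents form many disjoint groups of size $L$. A set is feasible if it lies within one group. Signals range over $\{0,\ldots,T\}$. The \emph{state} of a group lists the signals and valuations of its members.

\emph{States and moves.} In the initial state, each member has signal $T$ and the constant valuation $1$. Further states are generated by a sequence of at most $T$ \emph{moves}. Move $t$ may be made by any member who has positive value and did not make move $t-1$. She lowers her signal by one and adopts the valuation
\[
(1+t/T)\cdot\mathbf 1[s_h\ge\ell],
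\]
where $h$ made move $t-1$ and $\ell$ is the current signal of $h$. For $t=1$ she adopts the constant $1+1/T$.

These valuations are monotone and depend on at most one signal, so they are SOS. They are bounded by $2$, and a move strictly increases the value of the mover. A state determines the number of moves made and the last mover, and hence the moves available in it.

We claim that no sequence reaches length $T$. Signals only fall, so a member whose value drops to zero never recovers and never moves again. Among any $L+1$ consecutive moves, some member moves twice. Choose such a pair $t<t'$ with $t'-t$ minimal, and let $h$ be the mover. Then $t'>t+1$, and the member who made move $t+1$ does not move again before $t'$. Her value drops to zero at move $t'$. So $T$ moves would bring all $L$ values to zero, whereas the last mover always has positive value. This proves the claim. Consequently, in every reachable state, each member of positive value other than the last mover has a move available.

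\emph{A hard distribution.} Let $\Omega$ be the finite set of reachable states and put $K=2L|\Omega|$. Let $\mu$ be the distribution on $\Omega$ in which a state reached after $t$ moves has probability proportional to $K^t$. Draw the states of the groups independently from $\mu$. With enough groups, some group is in the initial state with probability at least $1/2$. Then $\E[\OPT]\ge L/2$.

Fix an ex-post IC mechanism. Let $q_g(\omega,i)$ be the probability that member $i$ of group $g$ is served, given that $g$ is in state $\omega$. Suppose that a move by $i$ leads from $\omega$ to $\omega'$. The two states differ only in her own signal and valuation, and her values in them satisfy $v<v'$. For any fixed states of the other groups, let $x$ and $x'$ be her probabilities of service. Adding the two incentive constraints gives $(v'-v)(x'-x)\ge0$. Hence $q_g(\omega,i)\le q_g(\omega',i)$.

Agents of different groups are never served together, so $\sum_g\mu(\omega')\,q_g(\omega',i)\le1$. As $\mu(\omega')=K\mu(\omega)$, we get
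\[
\sum_g\mu(\omega)\,q_g(\omega,i)\le1/K .
\]
Summing over all pairs $(\omega,i)$, the agents who have a move available contribute at most $2L|\Omega|/K=1$ to the expected welfare. Every group has at most one other agent of positive value, and such agents contribute at most $2$ in total. The expected welfare is thus at most $3$, which is less than $\E[\OPT]/C$.
\end{proof}

\section{Open Problems}

Several gaps remain.
\begin{itemize}
\item For universally truthful mechanisms on matroids, the optimal factor lies between $3$ and $25/7$. Are matroids harder than a single item?
\item For truthfulness in expectation, the optimal factor lies between $2$ and $9/2-\sqrt3$ for one item, and between $2$ and $17/6$ for matroids.
\item Can the factor of $4$ be improved for all downward-closed constraints with public valuations? By Theorem~\ref{thm:impossible}, such a mechanism would have to rely on knowing the valuation functions.
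\item Which constraints besides matroids admit a constant factor for private valuations? Bipartite matchings are a natural next case.
\end{itemize}

\end{document}
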